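# Active Ranking from Pairwise Comparisons without Logarithmic Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heckel, Shah, Ramchandran and Wainwright determined, up to logarithmic factors, how many actively chosen comparisons are needed to split $n$ items by Borda score into $L$ sets of given sizes. We remove these factors. For an explicit function $\Psi$ of the scores and the confidence level, one algorithm solves every instance with $O(\Psi+\Delta_{\min}^{-2}\log\log\Delta_{\min}^{-1})$ comparisons in expectation. The additive term involves only the smallest gap, and is unavoidable already for two items. Conversely, $\Omega(\Psi)$ comparisons are needed even in a known parametric model with probabilities bounded away from zero. For top-$k$ identification and total ordering, this lower bound holds at every randomly labeled instance of the model. For general partitions it holds after at most one item per set is displaced, and some displacement is necessary. Thus parametric assumptions save only a constant factor. The results carry over to Gaussian bandits, where a characterization up to constants was previously known for the single best arm.

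## 1 Introduction

Many ranking tasks, such as choosing a shortlist or assigning grades, ask for a partition of $n$ items into ordered sets of prescribed sizes. Heckel et al. [HSRW16] studied this problem for a learner who adaptively chooses pairs and observes noisy comparisons. Let $\Delta_i$ be the distance from the score of item $i$ to the nearest score outside its set. Their main theorem places the number of comparisons needed for error probability $\delta$ between constant multiples of
$$
\log\frac1\delta\,\sum_i\frac1{\Delta_i^{2}}
\qquad\text{and}\qquad
\log\frac n\delta\,\sum_i\frac{\log(2\log(2/\Delta_i))}{\Delta_i^{2}}. \tag{1}
$$
They also proved the lower bound for parametric models whose probabilities are bounded away from zero. Such models can therefore save at most logarithmic factors.

We make two contributions. The first is an algorithm for arbitrary partitions and comparison matrices. Apart from a single iterated-logarithm term, its cost exceeds the left side of (1) by two quantities. An *entropy* term measures how widely the difficulty is spread over sets and scales. A *crowding* term measures how many items of other sets lie near each item. Our second contribution shows that both terms are necessary, even under a parametric model.

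**Related work:** The closest results concern multi-armed bandits. For the best arm, Chen and Li [CL16] conjectured that the label-averaged complexity is governed by an entropy of the gaps. After progress in [CLQ17b], this was proved by Aronow, Kallus and Lopatto [AKL26] and by Yao, Zhao and Zhou [YZZ26].

For the top $k$ arms, the best bounds we know are those of Chen, Li and Qiao [CLQ17a]; see also [SJR17]. Their lower bound contains the crowding term but no entropy, and their upper bound exceeds it by doubly logarithmic factors in $n$ and in the gaps. For total ordering in the Bradley–Terry–Luce (BTL) model, Ren, Liu and Shroff [RLS19] proved an entropy lower bound, which their algorithm matches under conditions on the gaps or on $\delta$. For general partitions, the bounds of [HSRW16, KJS+18] leave a logarithmic gap.

Several of our tools come from this literature.

- Successive elimination goes back to [Pau64].
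- Growing budgets, with error allowances proportional to sampling cost, appear in [CLQ17b, AKL26, YZZ26].
- Confidence levels that depend on the number of competitors appear in [CLQ17a, SJR17].
- Our lower bounds for crowding and for the entropy within one set adapt arguments of [CLQ17a] and of [AKL26, YZZ26], respectively.

The main new ingredients are an elimination round that handles all boundaries at a constant-factor overhead, a potential argument showing that underfunded runs rarely finish, and a lower bound for the entropy between sets of arbitrary sizes.

**Organization:** Section 2 fixes the setting. Section 3 presents the algorithm and its guarantee, and Section 4 the lower bounds. Section 5 contains the proofs, and Section 6 discusses what remains open.

## 2 Problem formulation and background

### 2.1 Scores, rankings, and algorithms

Item $i\in[n]$ beats item $j$ with probability $M_{ij}=1-M_{ji}$, independently across comparisons. Its score is $\tau_i=\frac1{n-1}\sum_{j\ne i}M_{ij}$. We are given $L\ge2$ positive sizes summing to $n$. The *ranking* is the partition $S_1,\dots,S_L$ with these sizes in which every score in $S_\ell$ exceeds every score in $S_{\ell+1}$. We call $M$ *admissible* if the ranking exists. Ties within a set are allowed.

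An algorithm is *$\delta$-accurate* over a class if, for each matrix in the class, it stops almost surely and returns the ranking with probability at least $1-\delta$. We write $Q$ for its number of comparisons and assume $\delta\in(0,0.14]$.

A *draw* of item $i$ is a comparison of $i$ with a uniformly random other item, and so is a Bernoulli variable with mean $\tau_i$. By Hoeffding's inequality, the mean of $t$ draws deviates from $\tau_i$ by at least $x$ in a given direction with probability at most $e^{-2tx^2}$.

### 2.2 The complexity parameter

The *rivals* of $i$ are the items outside its set. Let $\Delta_{i,j}$ be the distance in score from $i$ to its $j$-th nearest rival. Put $\Delta_i=\Delta_{i,1}$ and $\Delta_{\min}=\min_i\Delta_i$. List each set by nondecreasing $\Delta_i$, and let $h_i$ be the position of $i$ in the list of its own set. Define
$$
F=\sum_i\frac1{\Delta_i^2},\qquad
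H=\sum_i\frac1{\Delta_i^2}\log\frac{F\Delta_i^2}{h_i},\qquad
K=\sum_iK_i,\quad K_i=\max_j\frac{\log j}{\Delta_{i,j}^2}.
$$
Here $F$ is the parameter of [HSRW16], $H$ is the entropy term, and $K$ is the crowding term. Each summand of $H$ is nonnegative, because $h_i\Delta_i^{-2}\le F$. Our complexity parameter is
$$
\Psi_\delta=F\log(1/\delta)+H+K .
$$

### 2.3 Parametric models

Fix $M_{\min}\in(0,1/2)$ and a strictly increasing $\Phi:\mathbb R\to[0,1]$ with $\Phi(-x)=1-\Phi(x)$. Assume that $0<\phi_{\min}\le\Phi'\le\phi_{\max}$ on $[\Phi^{-1}(M_{\min}),\Phi^{-1}(1-M_{\min})]$. The BTL and Thurstone models satisfy this assumption.

Let $\mathcal P$ be the class of admissible matrices $M_{ij}=\Phi(w_i-w_j)$ with all entries at least $M_{\min}$. We refer to such a matrix by its vector $w$. Since $\tau_i-\tau_j=\frac1{n-1}\sum_{k=1}^n(M_{ik}-M_{jk})$, we have
$$
\phi_{\min}|w_i-w_j|\le|\tau_i-\tau_j|\le2\phi_{\max}|w_i-w_j|. \tag{2}
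$$

## 3 Active ranking up to constant factors

### 3.1 The algorithm

The basic routine is a *trial* with budget $B\ge n$ and error allowance $\gamma\le\gamma_0$. Here $\gamma_0\le1/100$ is a small universal constant, and $C_0$ below is a large one. Every step uses fresh draws.

**Algorithm 1: Trial$(B,\gamma)$.** Start with active set $A=[n]$ and quotas $m_\ell=|S_\ell|$. Run rounds $t=1,2,4,\dots$. A round that starts with $N=|A|$ items is charged $Nt$. Give up before any round that would bring the total charge above $B$. Otherwise put
$$
U=\frac B{\gamma t},\qquad\Lambda=\log U,\qquad\sigma=t^{-1/2},\qquad\alpha=2\sigma\sqrt\Lambda,
$$
and proceed as follows.

1. For each active $i$, compute the mean $\hat\tau_i$ of $t$ draws and the *coarse interval* $\hat\tau_i\pm\alpha$.
2. For each $\ell$ with $m=m_\ell\ge1$, put $k=m_1+\dots+m_{\ell-1}$ and $\lambda_j=\log(jU/m)$. Give each active item the lower end of its coarse interval as a lower bound. If $k\ge1$ and $m\ge\sqrt U$, refine these bounds as described below. With $\underline\tau_{(r)}$ the $r$-th largest bound, set
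$$
z_\ell^+=\min_{1\le j\le k}\Big\{\underline\tau_{(k+1-j)}-4\sigma\sqrt{\lambda_j}\Big\},
$$
where an empty minimum is $+\infty$. Obtain $z_\ell^-$ by the mirror-image construction, using upper bounds and the quotas after $\ell$. The *zone* of $\ell$ is $Z_\ell=[z_\ell^-,z_\ell^+]$, which may be empty.
3. For each active $i$, compute the mean $\tilde\tau_i$ of $t$ draws. If it lies in some zone, take the first such $Z_\ell$, move $i$ from $A$ to $\hat S_\ell$, and decrease $m_\ell$ by one.
4. Give up if a quota is negative. Otherwise, if $A=\emptyset$, return $\hat S_1,\dots,\hat S_L$.

*Refinement.* Let $\nu=\lceil\sqrt m\rceil$. Order $A$ by decreasing $\hat\tau_i$, and let $W$ contain the items with positions in $(k-\nu,k+2m]$. Thus $|W|\le3m$. To *inspect* an item, take $\lceil\Lambda\rceil t$ draws and form the interval of half-width $2\sigma$ around their mean. Raise the item's bound to the lower end of this interval, if that is larger. The refinement has two steps and is cut off after $C_0mt$ draws.

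- **(R1)** Inspect each item of $W$ independently with probability $1/\Lambda$. Let $\theta$ be the resulting $k$-th largest lower bound in $A$.
- **(R2)** For each item of $W$, take batches of $t$ draws until the running mean is at most $\theta+5\sigma$. If this has not happened after $\lceil\Lambda\rceil$ batches, inspect the item instead of continuing.

A trial succeeds with good probability once $B$ is a large multiple of $\Psi_\gamma$, but this quantity is unknown. Doubling $B$ and spreading $\delta$ over all budgets would cost an extra $F\log\log F$. We instead spend most of the error allowance on budgets that pass a preliminary test.

**Algorithm 2.** Set $J=0$. For stages $s=\lceil\log_2n\rceil+2,\lceil\log_2n\rceil+3,\dots$, put $B=2^s$ and do the following.

1. Run the *cautious trial*, Trial$(B,\gamma_0\delta/B)$. If it returns a partition, output it and stop.
2. Run the *scout*, Trial$(B,\gamma_0)$. If it gives up, go to the next stage.
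3. Consider the last round executed by the cautious trial. Choose two items active in that round whose estimates $\hat\tau$ differed by at most that round's $8\alpha$, and which the scout placed in different sets. If there is no such pair, go to the next stage. Otherwise take $B$ draws of each. The stage *passes* if the two means differ by more than $4\sqrt{(\log s)/B}$.
4. If the stage passes, increase $J$ by one and run Trial$(B,\gamma_0\delta/J^2)$. If it returns a partition, output it and stop.

### 3.2 Guarantees

**Theorem 1.** *There is a universal constant $C$ such that the following hold for all prescribed set sizes.*

*(a) Algorithm 2 is $\delta$-accurate over all admissible matrices, and on each of them*
$$
\mathbb E[Q]\le C\Big(\Psi_\delta+\frac1{\Delta_{\min}^{2}}\log\log\frac{e^e}{\Delta_{\min}}\Big). \tag{3}
$$

*(b) For every $B_0\ge n$ there is an algorithm, $\delta$-accurate over all admissible matrices, with $\mathbb E[Q]\le CB_0$ whenever $\Psi_\delta\le B_0$.*

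The last term of (3) cannot be dropped. For $n=2$, every $\delta$-accurate algorithm needs order $\Delta^{-2}\log\log(1/\Delta)$ comparisons along some sequence of gaps $\Delta\to0$ [Far64]. Part (b) shows that this term is only the price of not knowing the magnitude of $\Psi_\delta$.

### 3.3 Gains over earlier bounds

We have $K\le F\log n$. Also $H\le F\log n$, since $H/F$ is at most the entropy of the weights $\Delta_i^{-2}/F$. Hence (3) never exceeds the order of the upper bound in (1). Our guarantee is in expectation, like the lower bound in (1), whereas the upper bound in (1) holds with probability $1-\delta$. Interleaving the two algorithms gives both guarantees.

*Top-$k$ identification.* In our notation, the lower bound of [CLQ17a] has order $F\log(1/\delta)+K$. Their upper bound adds $\sum_i\Delta_i^{-2}\log\log(1/\Delta_i)$ and loses up to a factor $\log\log n$ on $K$. Both bounds can be loose on the same instance. Take $k=2$, two tied leaders, and $4^{d-r}$ items at distance $2^{-r}\Delta$ below them for $r=0,\dots,d$. For fixed $\delta$ and small $\Delta$, their bounds have orders $F$ and $F\log\log(1/\Delta)$. The true complexity is $\Psi_\delta\asymp F\log\log n$. Even the fully adaptive bound (3) is smaller than their upper bound by a factor of order $\log n$ as $\Delta\to0$.

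*Total ordering.* Here $h_i=1$ and $j\le F\Delta_{i,j}^2$. Since $y\log(eF/y)$ increases on $(0,F]$, we get $K\le F+H$, and so
$$
\Psi_\delta\asymp\sum_i\Delta_i^{-2}\log(F\Delta_i^2/\delta).
$$
For BTL probabilities bounded away from zero, this is the entropy lower bound of [RLS19]. Theorem 1 attains it with no condition relating the gaps, $n$ and $\delta$.

## 4 When parametric assumptions save only a constant

An algorithm tailored to one instance could simply guess the labels. Following [CL16], we therefore measure $\bar Q(w)$, the expected number of comparisons on a uniformly random relabeling of $w$.

A *boundary* of $w$ is the open interval separating the parameters of two consecutive sets. A *neighbor* of $w$ is obtained by moving at most one item of each set to the midpoint of a boundary adjacent to that set, with no boundary used twice. Neighbors lie in $\mathcal P$ and have the same ranking as $w$, which counts as its own neighbor.

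**Theorem 2.** *There are $c,C>0$, depending only on $(\phi_{\min},\phi_{\max},M_{\min})$, such that the following hold for every $w\in\mathcal P$ and every algorithm that is $\delta$-accurate over $\mathcal P$.*

*(a) We have $\bar Q(w)\ge c\,\Psi_\delta(w)/\log L$. If $L=n$, then $\bar Q(w)\ge c\,\Psi_\delta(w)$.*

*(b) Some neighbor $w'$ satisfies $\bar Q(w')\ge c\,\Psi_\delta(w)$, and every neighbor satisfies $\Psi_\delta(w')\le C\,\Psi_\delta(w)$.*

Combining this with Theorem 1(b) gives the characterization.

**Corollary 1.** *For all set sizes and all $w\in\mathcal P$,*
$$
\inf_{\text{algorithms}}\ \max_{\text{neighbors }w'}\bar Q(w')\asymp\Psi_\delta(w).
$$
*For top-$k$ identification with any $k$, and for total ordering, we also have $\inf\bar Q(w)\asymp\Psi_\delta(w)$. These statements hold whether the algorithms must be $\delta$-accurate over all admissible matrices or only over $\mathcal P$.*

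Thus Algorithm 2 is optimal up to a constant and the additive term in (3), even among algorithms that rely on the parametric model. Neighbors cannot be dispensed with for general partitions, because the factor $\log L$ in part (a) is sharp.

**Proposition 1.** *Let $\delta=0.1$. For every $m\ge2$ there are set sizes with $n=m^2$ and $L=2m$, an instance $w\in\mathcal P$, and an algorithm, $\delta$-accurate over all admissible matrices, with $\bar Q(w)\le C\,\Psi_\delta(w)/\log L$.*

Theorem 2 reaches every score vector covered by the nonparametric lower bound of [HSRW16]. Indeed, if $M$ has entries in $[3/8,5/8]$, then the matrix $\frac12+\frac{n-1}n(\tau_i-\tau_j)$ has the same scores. It is parametric for any $\Phi$ equal to $\frac12+x$ on $[-\frac14,\frac14]$.

Both theorems also hold for unit-variance Gaussian bandits with means in $[0,1]$. For Theorem 1, let a draw be the average of four pulls, which obeys the same tail bounds. For Theorem 2, take $w=\tau$ and note that inequality (9) below holds for Gaussian rewards. For the best arm, this recovers the Gaussian characterization of [AKL26, YZZ26].

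## 5 Proofs

The constants $c,C$ may change from line to line. They are universal in Section 5.1, and may depend on $(\phi_{\min},\phi_{\max},M_{\min})$ afterwards.

### 5.1 Proof of Theorem 1

At the start of a round, order the active items by decreasing true score, breaking ties by label. Cut this order into *current sets* $A_1,\dots,A_L$ of sizes $m_1,\dots,m_L$. Until an item is misassigned, $A_\ell=A\cap S_\ell$.

A round is *valid* if every interval formed in steps 1 and 2 contains its item's score. It is *sound* if, in addition, $|\tilde\tau_i-\tau_i|\le\alpha$ for all active $i$, and no $\tilde\tau_i$ lies in a zone $Z_\ell$ with $i\notin A_\ell$. A trial is sound if all its rounds are.

**Lemma 1.** *A trial makes at most $CB$ comparisons and is sound with probability at least $1-\gamma$. A sound trial returns the ranking or runs out of budget. In each of its rounds, every item that remains active has a rival, active in that round, within distance $6\alpha$.*

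**Lemma 2.** *If $B\ge F$, then Trial$(B,\gamma)$ fails to return the ranking with probability at most $\gamma+C(\Psi_\gamma+F\log(B/F))/B$.*

For the next two lemmas, list all $n$ items by nondecreasing gap, and write $g_1\le\dots\le g_n$ for the gaps $\Delta_i$ in this order.

**Lemma 3.** *For every $h\in[n]$, Trial$(B,\gamma)$ returns a partition, correct or not, with probability at most $C\big((1+Bg_h^2)/h\big)^4$.*

Let $R$ be the expression in parentheses in (3), and let $s_*$ be the first stage with $2^{s_*}\ge R$. Since $n\le F\le R$, we have $2^{s_*}\le8R$. Let $J_*$ be the number of stages before $s_*$ that pass.

**Lemma 4.** *We have $\Delta_{\min}^{-2}\log s_*\le CR$ and $F\,\mathbb E\log(1+J_*)\le CR$.*

We first deduce the theorem. By Lemma 1, the error probability of Algorithm 2 is at most $\gamma_0\delta(\sum_s2^{-s}+\sum_JJ^{-2})\le\delta$.

To bound its cost, condition on the past at stage $s=s_*+d$, and suppose that
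$$
2^d\ge C_1\big(1+F\log(1+J_*)/R\big) \tag{4}
$$
for a large constant $C_1$. In this stage $J\le J_*+d+1$. For the trials in steps 2 and 4, we therefore have
$$
\Psi_\gamma+F\log(B/F)\le C\big((1+d)R+F\log(1+J_*)\big).
$$
By Lemma 2, each returns the ranking with probability at least $0.98$.

Suppose the cautious trial is sound but gives up, and the scout is correct. By the last claim of Lemma 1, step 3 finds a pair. Its two items are rivals, so their scores differ by at least $\Delta_{\min}$. Lemma 4 and (4) give $\Delta_{\min}\ge8\sqrt{(\log s)/B}$, so the stage passes with probability at least $1-s^{-16}$.

Hence every stage satisfying (4) ends the algorithm with probability at least $3/4$. Stage $s$ costs at most $C2^s$, and summing the geometric series gives
$$
\mathbb E[Q\mid J_*]\le C\big(R+F\log(1+J_*)\big).
$$
Lemma 4 now proves part (a).

For part (b), run Trial$(2^aB_0,\gamma_0\delta/a^2)$ for $a=1,2,\dots$ until a partition is returned. Lemmas 1 and 2 give accuracy and almost sure termination. If $\Psi_\delta\le B_0$, every trial beyond a universal index succeeds with probability at least $3/4$, so the expected cost is at most $CB_0$. ∎

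#### 5.1.1 Proof of Lemma 1

A round uses at most $(2+2C_0)Nt$ draws, which gives the cost bound. Put $\eta=N/U=\gamma Nt/B$. The values of $\eta$ over all rounds sum to at most $\gamma$. In particular $U\ge N/\gamma$, and $1\le\lambda_j\le2\Lambda$ for $j\le N$.

Condition on steps 1 and 2 of a valid round. Suppose at least $j$ items of $A_1\cup\dots\cup A_{\ell-1}$ have score at most $\tau_i+\sigma$. Then $\underline\tau_{(k+1-j)}\le\tau_i+\sigma$, so $z_\ell^+\le\tau_i-3\sigma\sqrt{\lambda_j}$. Hoeffding's inequality gives
$$
\mathbb P(\tilde\tau_i\in Z_\ell)\le\Big(\frac{m_\ell}{jU}\Big)^{18}. \tag{5}
$$
The same bound holds if at least $j$ items of later current sets have score at least $\tau_i-\sigma$.

A round has $N$ coarse intervals, at most $12N$ inspections, and $N$ estimates $\tilde\tau_i$. Each misses its stated accuracy with probability at most $2U^{-8}$. Apply (5) to the $j$-th item on either side of each $A_\ell$. Given the past, the round is unsound with probability at most
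$$
28NU^{-8}+2\sum_\ell\sum_{j\ge1}\Big(\frac{m_\ell}{jU}\Big)^{18}\le\eta .
$$
Summing over rounds proves the probability bound. A sound trial makes only correct assignments, so its quotas stay nonnegative.

Finally, suppose all active rivals of $i\in A_\ell$ are farther than $6\alpha$ from $i$. Since $4\sigma\sqrt{\lambda_j}\le3\alpha$, the coarse bounds already give $Z_\ell\supseteq[\tau_i-\alpha,\tau_i+\alpha]$. A sound round therefore removes $i$. ∎

#### 5.1.2 Proof of Lemma 2

Define
$$
T_i=800\max\Big\{K_i,\ \Delta_i^{-2}\log\frac{B\Delta_i^2}{\gamma h_i}\Big\}.
$$
Then $T_i\ge\Delta_i^{-2}$ and $\sum_iT_i\le800(\Psi_\gamma+F\log(B/F))$. Call $i$ *ripe* in round $t$ if $t\ge T_i$. Let $u_\ell(t)$ count the unripe items of $S_\ell$, active or not.

Condition on a sound past, and take a ripe active item $i\in S_\ell$ with $m=m_\ell>u_\ell(t)$. We claim that
$$
\mathbb P(\text{the round is valid and }i\text{ remains active})\le1/4. \tag{6}
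$$

**Separation from rivals.** Let $i_0$ be the ripe item of $S_\ell$ with the least $h_{i_0}$. Then $h_{i_0}\le m$ and $\Delta_{i_0}\le\Delta_i$. Since $t\ge\Delta_{i_0}^{-2}$,
$$
\log\frac Um\le\log\frac{B\Delta_{i_0}^2}{\gamma h_{i_0}}\le\frac{t\Delta_{i,j}^2}{800},
\qquad
\log j\le K_i\Delta_{i,j}^2\le\frac{t\Delta_{i,j}^2}{800}.
$$
Adding these inequalities gives $\Delta_{i,j}\ge20\sigma\sqrt{\lambda_j}$.

Number the $k$ active rivals above $i$ from the nearest outwards, so that rival $j$ has score at least $\tau_i+20\sigma\sqrt{\lambda_j}$. Put $y_j=\tau_i+6\sigma\sqrt{\lambda_j}$ and $\bar y=\tau_i+9\sigma\sqrt\Lambda$, and note that $y_j\le\bar y$. We show that, outside an event of probability $0.02$, a valid round satisfies
$$
\underline\tau_{(k+1-j)}\ge y_j\quad\text{for all }j\le k. \tag{7}
$$
This gives $z_\ell^+\ge\tau_i+2\sigma$. With its mirror image, it bounds the probability in (6) by $0.04+2e^{-8}$.

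**Coarse bounds.** Condition on step 1, with all coarse intervals correct. If $\lambda_j\ge\Lambda/2$, then rival $j$ has coarse lower bound at least $\tau_i+(20/\sqrt2-4)\sigma\sqrt\Lambda\ge\bar y$. When $m<\sqrt U$ this applies to all $j$, and (7) follows.

Assume now that $m\ge\sqrt U$, so that $\Lambda\le2\log m$. The same observation applies to all $j>\nu$. Hence the items in positions at most $k-\nu$ have lower bounds at least $\bar y$.

Among the active rivals below $i$, all but the nearest $m$ have score at most $\tau_i-10\alpha$, because $\lambda_j\ge\Lambda$ for $j\ge m$. They are placed after every rival above $i$. Thus every rival above $i$ has position at most $k+2m$. It either belongs to $W$ or already has a bound of at least $\bar y$.

**Cost of the refinement.** Consider the refinement without its cutoff. Step (R1) has expected cost at most $6mt$. If it ends with $\theta\ge\bar y$, then (7) holds whatever happens in (R2). Let $\mathcal D$ be the event that its intervals are correct and $\theta<\bar y$.

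Call an item of $W$ *high* if its score exceeds $\theta+4\sigma$. On $\mathcal D$, every high item inspected in (R1) has a bound above $\theta$. Fewer than $k$ bounds exceed $\theta$, and at least $k-\nu$ of these belong to items outside $W$. So fewer than $\nu$ high items were inspected.

List $W$ by decreasing score. On $\mathcal D$, the number of high items is at most the waiting time along this list for the $\nu$-th selection in (R1). That waiting time has mean at most $\nu\Lambda$.

In (R2), a high item costs at most $2\lceil\Lambda\rceil t$. Any other item survives $p$ batches with probability at most $e^{-2p}$, and so costs at most $2t$ in expectation. Therefore
$$
\mathbb E\big[\text{cost of (R1)}+\mathbf 1_{\mathcal D}\cdot\text{cost of (R2)}\big]\le C(m+\nu\Lambda^2)t\le Cmt .
$$
We choose $C_0$ so that, by Markov's inequality, this cost exceeds the cutoff with probability at most $0.01$.

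**Outcome of the refinement.** If $\theta<y_j$, then rival $j$ has score at least $\theta+5\sigma+9\sigma\sqrt{\lambda_j}$. If it lies in $W$, step (R2) fails to inspect it with probability at most
$$
\sum_{p\ge1}e^{-162p\lambda_j}\le2(\gamma/j)^{162}.
$$
These probabilities sum to less than $0.01$. A correct inspection loses at most $4\sigma$, and so gives rival $j$ a bound of at least $y_j$.

Exclude these failures and fix $j$. If $\theta\ge y_j$, then $\underline\tau_{(k+1-j)}\ge\theta\ge y_j$. Otherwise $\theta<y_{j'}$ for all $j'\ge j$, so each of the rivals $j,\dots,k$ has a bound of at least $y_j$. This proves (7), and hence (6).

**Summing over rounds.** Let $X_r$ be the number of active items after $r$ rounds if these rounds were executed and sound, and let $X_r=0$ otherwise. At most $u_\ell(t)$ active items of $S_\ell$ are not covered by (6). Hence
$$
\mathbb EX_{r+1}\le\tfrac14\mathbb EX_r+\#\{i:T_i>2^r\},\qquad X_0=n.
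$$
Multiplying by $2^{r+1}$ and summing gives $\mathbb E\sum_r2^rX_r\le2n+8\sum_iT_i$. A sound trial gives up only if $\sum_r2^rX_r>B$. Markov's inequality and Lemma 1 complete the proof. ∎

#### 5.1.3 Proof of Lemma 3

We cannot assume soundness here, since one wrong assignment may shift many current sets and make the remaining problem easy. We track a potential that accounts for such shifts.

Put $g=g_h$ and divide the line into half-open intervals of length $2g$. The active items with scores in one interval form a *block*. A block is *mixed* if it meets at least two current sets. Let $V$ be the number of items in mixed blocks.

Two points within distance $g$ share an interval in at least one of the two grids with offsets $0$ and $g$. At least $h$ items have a rival within distance $g$, so we can choose the grid to have $V\ge h/2$ initially.

Let $f(v)=(1+v)^{-4}$, and call a round *early* if $\sigma\ge2g$. We show that an early round, taking $V$ to $V'$, satisfies
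$$
\mathbb E[f(V')\mid\text{past}]\le(1+C\eta)f(V), \tag{8}
$$
where $f(V')$ is read as zero if the trial gives up. This is trivial for $V=0$, so assume $V\ge1$.

**A deterministic bound on the decrease.** For active $i$ and nonempty $A_\ell$, let $\rho(i,\ell)$ count the active items outside $A_\ell$ that lie in the block of $i$, or lie between $i$ and $A_\ell$ in the true order. Put $Y_i=3\rho(i,\ell)$ if the round assigns $i$ to $\ell$, and $Y_i=0$ if $i$ remains active. With $Y=\sum_iY_i$, we claim that $V'\ge V-Y$ whenever the quotas stay nonnegative.

Every item removed from a mixed block has $\rho\ge1$. These removals therefore account for a decrease of at most $Y/3$.

Next consider a mixed block $X$. Choose $\ell$ so that the cut after $A_\ell$ leaves $a\ge1$ items of $X$ before it and $b\ge1$ after it. Suppose that both of the following hold:

- fewer than $a$ items in or after $X$ are assigned to indices at most $\ell$;
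- fewer than $b$ items in or before $X$ are assigned to indices above $\ell$.

Then the new quotas up to $\ell$ sum to more than the number of remaining items before $X$. Likewise, the new quotas above $\ell$ sum to more than the number of remaining items after $X$. So the new cut still splits $X$.

Thus, if $X$ ceases to be mixed, one of the two conditions fails, say the first. Each of the $a$ or more items concerned counts the last $b$ items of $X$ in its value of $\rho$. The items of $X$ then contribute at least $ab\ge|X|/2$ to $Y/3$. Blocks that cease to be mixed consequently have total size at most $2Y/3$, which proves the claim.

**Moments of the decrease.** Condition on steps 1 and 2 of a valid round, so that the $Y_i$ are independent. At least half of the items counted by $\rho=\rho(i,\ell)\ge1$ lie on one side of $A_\ell$. Those before $A_\ell$ have score at most $\tau_i+2g\le\tau_i+\sigma$, and symmetrically for those after it. By (5), item $i$ is assigned to $\ell$ with probability at most $(2m_\ell/(\rho U))^{18}$.

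The $j$-th item on either side of $A_\ell$ has $\rho\ge j$. An item inside $A_\ell$ has $\rho\ge1$ only if its block is mixed. For $1\le d\le8$, it follows that
$$
\sum_i\mathbb EY_i^d\le C\sum_\ell\frac{m_\ell}U\Big(V+2\sum_{j\ge1}j^{-10}\Big)\le C\eta V .
$$
This constant does not depend on $\gamma_0$. We fix $\gamma_0$ small enough that $\mathbb EY\le V/4$.

Rosenthal's inequality [Ros70] states that independent centered variables satisfy $\mathbb E(\sum\xi_i)^8\le C\sum\mathbb E\xi_i^8+C(\sum\mathbb E\xi_i^2)^4$. It gives $\mathbb E(Y-\mathbb EY)^8\le C\eta V^4$, and hence
$$
\mathbb P(Y>V/2)\le C\eta V^{-4}\le C\eta f(V).
$$
When $Y\le V/2$, we have $f(V')\le(1+30Y/V)f(V)$. The round is invalid with probability at most $28NU^{-8}\le C\eta f(V)$, because $V\le N\le U$. Since $f\le1$, these three estimates prove (8).

**Conclusion.** By (8), the process $f(V)\exp(-C\sum\eta)$, with the sum taken over the rounds so far, is a supermartingale during the early rounds. As $\sum\eta\le1$, its stopped value gives $\mathbb Ef(V)\le Cf(h/2)$ after the early rounds.

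If the trial returns a partition, then at that point either no item is active, or a further round with $t>1/(4g^2)$ fits in the budget. In both cases $V\le N\le4Bg^2$. By Markov's inequality, this has probability at most $Cf(h/2)/f(4Bg^2)$, as required. ∎

#### 5.1.4 Proof of Lemma 4

Put $x=\Delta_{\min}^{-2}$, $\bar\Lambda=\log(4^{s_*}/(\gamma_0\delta))$ and $\Gamma=800\bar\Lambda^2$. Both $\log(R/x)$ and $\log(1/\delta)$ are at most $R/x$, so $\bar\Lambda\le C(R/x)\log(e^e/\Delta_{\min})$. Taking logarithms gives $x\log\Gamma\le CR$. Since $s_*\le\Gamma$, the first claim follows.

Let $\beta_h=h/g_h^2$, and let $\beta_*=\beta_{h_*}$ be the largest of these numbers. Then $\beta_*\le F$. Moreover $h_i\Delta_i^{-2}\le\beta_*$ for every $i$, and therefore $F\log(F/\beta_*)\le H$.

**The pair chosen in step 3.** Suppose the cautious trial of a stage $s<s_*$ is sound and gives up. Its rounds have $\Lambda\le\bar\Lambda$. Including the refused round, there are at most $s+2\le\bar\Lambda$ charges, and their sum exceeds $B$. The refused charge is at most twice the preceding one. So some executed round has $Nt\ge B/(2\bar\Lambda)$.

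For this round put $\epsilon=20\sqrt{\bar\Lambda/t}$. Every item active in it has $\Delta_i\le\epsilon$. This is trivial for $t=1$, and otherwise follows from Lemma 1 applied to the preceding round. The number $h$ of items with $\Delta_i\le\epsilon$ is thus at least $N$, and
$$
\beta_h\ge h\epsilon^{-2}\ge B/\Gamma .
$$
Any pair chosen in step 3 lies among these $h$ items. Its scores differ by at most the last round's $10\alpha$, which is at most $\epsilon$.

**Stages with $B\le\beta_*/\Gamma$.** Let $v$ be the largest index with $\beta_v\ge\Gamma B$, so that $v\ge h_*$. Call the stage *critical* if one of the following holds:

- $\max_{h>v}\beta_h\in[B/\Gamma,\Gamma B)$;
- two of the first $v$ items satisfy $|\tau_i-\tau_j|^{-2}\in[B/(\Gamma v),B]$.

For a given $v$, at most $Cv^2\log(\Gamma v)$ stages are critical. By Lemma 3 applied to the scout, each passes with probability at most $C(v^{-4}+\Gamma^{-4})$. The critical stages therefore contribute to $\mathbb EJ_*$ at most
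$$
Cs_*\Gamma^{-4}+C\sum_{v\ge h_*}\frac{\log(\Gamma v)}{v^2}\le C+\frac{C\log\Gamma}{h_*}.
$$

In a noncritical stage with a sound cautious trial, the index $h$ found above is at most $v$. The chosen pair then has $|\tau_i-\tau_j|^{-2}\ge B/(\Gamma v)$, which forces $|\tau_i-\tau_j|<B^{-1/2}$. By Hoeffding's inequality, it passes with probability at most $2s^{-9}$. These stages contribute at most $\sum_s(2^{-s}+2s^{-9})\le C$.

**The remaining stages.** For $\beta_*/\Gamma<B\le\beta_*$, Lemma 3 bounds the passing probability by $C(h_*^{-4}+(B/\beta_*)^4)$. These bounds sum to at most $C+C(\log\Gamma)/h_*$. At most $1+\log_2(R/\beta_*)$ stages before $s_*$ have $B>\beta_*$.

Since $1/h_*\le x/\beta_*$ and $x\log\Gamma\le CR$, we conclude that $1+\mathbb EJ_*\le CR/\beta_*$. Jensen's inequality yields
$$
F\,\mathbb E\log(1+J_*)\le F\log(CR/F)+F\log(F/\beta_*)\le CR+H\le CR. \qquad∎
$$

### 5.2 Proof of Theorem 2

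Let the algorithm first relabel the items uniformly at random. It then treats labels symmetrically, and its expected cost on any relabeling of an instance $w'$ is $\bar Q(w')$. We may assume that the cost to be bounded is finite. Let $Q_i$ count the comparisons involving $i$, and put $q_i=\mathbb E_wQ_i$, so that $\sum_iq_i=2\bar Q(w)$.

We use the standard change of measure (cf. [KCG16, Lemma 1]). Let $\mathbb P$ be the law of the run under $w$. Let $\mathbb P'$ be its law under parameters $w_i'\in[\min w,\max w]$, which may vary with the history. Let $D$ be the $\mathbb P$-expectation of the sum of $(w_i-w_i')^2$ over all comparisons and both participants. The binary relative entropy obeys $d(p,p')\le(p-p')^2/(p'(1-p'))$. The chain rule and data processing therefore give
$$
d\big(\mathbb P(\mathcal E),\mathbb P'(\mathcal E)\big)\le CD \tag{9}
$$
for every event $\mathcal E$ consisting of finished runs. Termination under $\mathbb P'$ is not needed, as one may truncate at a finite time and pass to the limit. In particular,
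$$
\mathbb P(\mathcal E)\ge0.2\quad\Longrightarrow\quad\mathbb P'(\mathcal E)\ge e^{-C(1+D)}. \tag{10}
$$
We also use Gibbs' inequality: for positive weights $f_a$ with sum $f$,
$$
\sum_ae^{-x_a}\le1\quad\Longrightarrow\quad\sum_af_a\log(f/f_a)\le\sum_af_ax_a. \tag{11}
$$

Put $F_\ell=\sum_{i\in S_\ell}\Delta_i^{-2}$ and write $H=H_{\rm in}+H_{\rm out}$, where
$$
H_{\rm in}=\sum_\ell\sum_{i\in S_\ell}\Delta_i^{-2}\log\frac{F_\ell\Delta_i^2}{h_i},
\qquad
H_{\rm out}=\sum_\ell F_\ell\log\frac F{F_\ell}\le F\log L .
$$
The theorem rests on four lemmas.

**Lemma 5.** $\bar Q(w)\ge c(F\log(1/\delta)+K)$.

**Lemma 6.** $H_{\rm in}\le C(F+\bar Q(w))$.

**Lemma 7.** *$H_{\rm out}\le C(F+\max_{w'}\bar Q(w'))$, where $w'$ ranges over the neighbors. If $L=n$, then $H_{\rm out}\le C(F+\bar Q(w))$.*

**Lemma 8.** *Every neighbor satisfies $\Psi_\delta(w')\le C\Psi_\delta(w)$.*

Lemmas 5 and 6 give $\bar Q(w)\ge c(\Psi_\delta-H_{\rm out})$. Since $H_{\rm out}\le F\log L$ and $F\le\Psi_\delta-H_{\rm out}$, the first claim of (a) follows. Lemmas 7 and 8 then give the remaining claims. ∎

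In the proofs below, we fix for each item a nearest rival, called its *guard*. Items of the same set whose guards lie on the same side are given the same guard. We convert between scores and parameters by (2).

#### 5.2.1 Proof of Lemma 5

Fix $i\in S_\ell$ with guard $u$. Move $i$ to $w_u$, and move $u$ slightly towards $S_\ell$. The new instance lies in $\mathcal P$ and has a different ranking. Letting the second move tend to zero in (9) gives
$$
q_i\Delta_i^2\ge c\,d(1-\delta,\delta)\ge c\log(1/\delta). \tag{12}
$$

Now fix $j$ and put $g=\lfloor\sqrt j\rfloor$. By pigeonhole, the $j$ nearest rivals of $i$ include a set $G$ of $g$ items whose parameters lie in an interval of length $C\Delta_{i,j}/g$. Let $w_0$ be one of these parameters, and put $G^+=G\cup\{i\}$. For $v\in G^+$, define the disjoint events
$$
\mathcal E_v=\{\text{the run finishes},\ Q_v\le4q_i,\ \hat S_\ell\cap G^+=\{v\}\}.
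$$
By Markov's inequality, $\mathbb P(\mathcal E_i)\ge3/4-\delta$.

Under $\mathbb P'$, give $i$ the parameter $w_0$ throughout. Give each $v\in G$ the parameter $w_0$ in its first $\lfloor4q_i\rfloor$ comparisons, and $w_v$ afterwards. Then
$$
D\le C\big(q_i\Delta_{i,j}^2+g\,q_i\Delta_{i,j}^2/g^2\big)\le Cq_i\Delta_{i,j}^2 .
$$

To bound $\mathbb P'(\mathcal E_i)$, consider a third law $\mathbb P''$. Every item of $G^+$ has parameter $w_0$ in its first $\lfloor4q_i\rfloor$ comparisons. When it needs a further comparison, it receives a permanent parameter drawn without replacement from the list $(w_v)_{v\in G}$, or $w_0$ if the list is exhausted. This law is symmetric in $G^+$, so $\mathbb P''(\mathcal E_i)\le1/(g+1)$.

On $\mathcal E_i$, item $i$ never draws from the list. The probability of $\mathcal E_i$ is therefore unchanged if the list is dealt at random to $G$ in advance. By symmetry, it is the same for every deal. Hence $\mathbb P'(\mathcal E_i)=\mathbb P''(\mathcal E_i)\le j^{-1/2}$.

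Now (10) and (12) give $\log j\le C(1+q_i\Delta_{i,j}^2)\le Cq_i\Delta_{i,j}^2$, so $q_i\ge cK_i$. Summing this and (12) over $i$ proves the lemma. ∎

#### 5.2.2 Proof of Lemma 6

This proof transfers the argument of [AKL26, YZZ26] to one side of one set.

Let $i\in S_\ell$ have guard $u$. Under $\mathbb P'$, give $i$ the parameter $w_u$ in its first $\lfloor c_0\Delta_i^{-2}\rfloor$ comparisons. Consider the event that the run finishes with $Q_i\Delta_i^2\le c_0$, $i\in\hat S_\ell$ and $u\notin\hat S_\ell$. Its $\mathbb P'$-probability is the same as if $i$ and $u$ were tied throughout, and so is at most $1/2$ by symmetry. Here $D\le Cc_0$. For small $c_0$, inequality (9) bounds its $\mathbb P$-probability by $0.55$, and hence $\mathbb P(Q_i\Delta_i^2\le c_0)\le0.7$. Markov's inequality then gives
$$
q_i\Delta_i^2\le x\quad\Longrightarrow\quad\mathbb P(c_0<Q_i\Delta_i^2\le10x)\ge0.2. \tag{13}
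$$

Split $S_\ell$ into *cells* according to the guard and the value of $\lfloor\log_2\Delta_i\rfloor$. For a cell $G$, put $F_G=\sum_{i\in G}\Delta_i^{-2}$ and $x_G=\min_{i\in G}q_i\Delta_i^2$.

Fix $x\ge1$ and a guard $u$. Choose a minimizing item from each cell with guard $u$ and $x_G\le x$. Call these items $i_1,\dots,i_r$, where $i_1$ is farthest from $u$. Let $w^*$ be obtained from $w$ by moving $i_1$ to $w_u$.

For $a>1$, move $i_a$ to $w_u$ and $i_1$ to $w_{i_a}$. This change has $D\le Cx$, and it produces $w^*$ with the labels $i_1$ and $i_a$ exchanged. By (10), (13) and symmetry,
$$
\mathbb P_{w^*}\big(\text{the run finishes and }c_0<Q_{i_1}\Delta_{i_a}^2\le10x\big)\ge e^{-Cx}.
$$
The same holds directly for $a=1$. The gaps lie on distinct dyadic scales, so a run belongs to at most $Cx$ of these events. Thus $r\le Cxe^{Cx}$.

There are at most two guards, so at most $e^{Cx}$ cells have $x_G\le x$. Summing over integer $x$ gives $\sum_Ge^{-C'(1+x_G)}\le1$ for a large enough $C'$. By (11),
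$$
\sum_GF_G\log(F_\ell/F_G)\le C\Big(F_\ell+\sum_{i\in S_\ell}q_i\Big).
$$
Within a cell, $|G|/4\le F_G\Delta_i^2\le4|G|$, and the $h_i$ are distinct positive integers. Therefore
$$
\sum_{i\in G}\Delta_i^{-2}\log\frac{F_G\Delta_i^2}{h_i}\le\frac{4F_G}{|G|}\sum_{h=1}^{|G|}\log\frac{4|G|}h\le CF_G .
$$
Adding these bounds over all cells and sets proves the lemma. ∎

#### 5.2.3 Proof of Lemma 7

We hide one independent bit at each of many boundaries. As in lower bounds for noisy computation [FRPU94], the algorithm must recover all the bits at once.

Let $\mathcal L$ be a nonempty residue class of $[L]$ modulo 3. For $\ell\in\mathcal L$, choose a guard $u_\ell$ such that the items $S_\ell'\subseteq S_\ell$ with this guard contribute at least $F_\ell/2$ to $F_\ell$. Choose $I_\ell\in S'_\ell$ with probability proportional to $\Delta_i^{-2}$, and choose a fair bit $\zeta_\ell$. All choices are independent.

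For each $\ell\in\mathcal L$, move $u_\ell$ to the midpoint of the boundary between it and $S_\ell$. If $\zeta_\ell=1$, also move $I_\ell$ to the original position of $u_\ell$. In that case the two items exchange sets, and the result is a relabeling of the instance in which only $I_\ell$ moved to the midpoint. Different $\ell\in\mathcal L$ involve disjoint pairs of sets. So the random instance is always a relabeled neighbor of $w$. Given $I$, distinct vectors $\zeta$ have distinct rankings.

Fix $I$ and a vector $\zeta$ with $\zeta_\ell=0$. Flipping this bit moves only $I_\ell$. By (10), on the flipped instance the algorithm returns the ranking of $\zeta$ with probability at least
$$
\exp\big(-C(1+\Delta_{I_\ell}^2\,\mathbb E_{I,\zeta}Q_{I_\ell})\big).
$$
On any one instance, the wrong answers arising in this way are distinct for different $\ell$, so their total probability is at most $\delta$. Put $x_\ell=\mathbb E[\Delta_{I_\ell}^2Q_{I_\ell}\mid\zeta_\ell=0]$. Averaging over $(I,\zeta)$ and applying Jensen's inequality gives
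$$
\sum_{\ell\in\mathcal L}e^{-C(1+x_\ell)}\le2\delta\le1 .
$$

Given $\zeta_\ell=0$, the run is independent of $I_\ell$. Hence
$$
F_\ell x_\ell\le2\,\mathbb E\Big[\sum_{i\in S_\ell}Q_i\,\Big|\,\zeta_\ell=0\Big]\le4\,\mathbb E\sum_{i\in S_\ell}Q_i .
$$
With $F_{\mathcal L}=\sum_{\ell\in\mathcal L}F_\ell$, inequality (11) now yields
$$
\sum_{\ell\in\mathcal L}F_\ell\log(F_{\mathcal L}/F_\ell)\le C\big(F+\max_{w'}\bar Q(w')\big).
$$
Summed over the residue classes, the left sides total at least $H_{\rm out}-F\log3$. This proves the first claim.

If $L=n$, then $I_\ell$ is the only item of $S_\ell$. In this case move nothing when $\zeta_\ell=0$, and exchange $I_\ell$ with $u_\ell$ when $\zeta_\ell=1$. Every resulting instance is a relabeling of $w$. The same argument applies with $Q_{I_\ell}+Q_{u_\ell}$ in place of $Q_{I_\ell}$, because the pairs $\{I_\ell,u_\ell\}$ are disjoint. ∎

#### 5.2.4 Proof of Lemma 8

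Let $\pi$ fix each unmoved item. Let it send a moved item to the member of its set that is closest, in $w$, to the boundary used. This map preserves sets and is at most two-to-one.

A moved item advances beyond its image by half a boundary, and no boundary is used twice. So rivals satisfy $|w_i'-w_j'|\ge\frac12|w_{\pi(i)}-w_{\pi(j)}|$. With primes denoting quantities of $w'$, inequality (2) gives $\Delta'_{i,j}\ge c\,\Delta_{\pi(i),\lceil j/2\rceil}$. Hence $K'\le C(K+F)$.

Let $y_h$ and $y_h'$ be the $h$-th largest inverse squared gaps in a fixed set, and put $\bar h=\lceil h/2\rceil$. For a constant $\kappa$ we have $y'_h\le\kappa y_{\bar h}\le2\kappa F/h$, and so $F'\le2\kappa F$. The function $y\log(2e\kappa F/(hy))$ increases on $(0,2\kappa F/h]$. It follows that
$$
y_h'\log\frac{F'}{hy_h'}\le\kappa\,y_{\bar h}\log\frac{2eF}{\bar h\,y_{\bar h}} .
$$
Summing over $h$ and over the sets gives $H'\le C(H+F)$. ∎

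### 5.3 Proof of Proposition 1

Place $m$ groups at distinct fixed locations. Each group has $m-1$ tied followers, forming one set, and a leader, forming another, whose parameter is larger by $\varepsilon$. For small $\varepsilon$, all gaps have the order of $\Delta=\Delta_{\min}$. Thus $F\asymp n\Delta^{-2}$, and $h_i\le m$ gives $\Psi_\delta\ge cF\log L$. Let $\mu_\ell$ be the common score in $S_\ell$.

The algorithm has these numbers built in. It makes attempts $a=1,2,\dots$, and cuts off attempt $a$ after $C_3aF$ draws. An attempt has three steps.

1. Estimate all scores and sort the items into $m$ groups of size $m$. On relabelings of $w$, a number of draws independent of $\varepsilon$ makes this correct with probability $0.99$. For small $\varepsilon$, this number is at most $F$.
2. Cycle through each group, testing items with batches of $\lceil C_2\Delta^{-2}\rceil$ draws. End a test when the running mean is more than $\Delta/4$ from the leader's known score. Propose as leader the first item to survive $\lceil\log n\rceil$ batches.
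3. For each item, take batches of $\lceil C_2a\Delta^{-2}\rceil$ draws until its running mean is within $\Delta/4$ of the value $\mu_\ell$ of its proposed set. Return the proposal once this has happened for all items.

On any admissible matrix, a wrong proposal has an item whose score is at least $\Delta/2$ from its proposed $\mu_\ell$. For large $C_2$, this item completes step 3 with probability at most $\delta2^{-a-1}$. The total error is therefore at most $\delta/2$.

On a relabeling of $w$ with correct groups, a leader survives a test with probability at least $1/2$. A follower survives $p$ batches with probability at most $e^{-10p}$. So step 2 errs with probability at most $2n^{-9}$, and has expected cost $O(m(m+\log n)\Delta^{-2})=O(F)$. On a correct proposal, step 3 has expected cost $O(aF)$.

For large $C_3$, each attempt thus succeeds with probability at least $1/2$, and the total expected cost is $O(F)$. Interleaving with Algorithm 2 at tolerance $\delta/2$ ensures termination on all admissible matrices and at most doubles the cost. ∎

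## 6 Discussion

The logarithmic gap in (1) consists of an entropy term, a crowding term, and one iterated logarithm of the smallest gap. Parametric models with probabilities bounded away from zero avoid none of them.

Our constants are large, and we have made no attempt to obtain a practical algorithm. Two mathematical questions also remain. For growing $L<n$, we determine the complexity of a neighborhood up to constants, but that of a single instance only up to the factor $\log L$. Proposition 1 shows that an exact formula for a single instance must differ from $\Psi_\delta$. Finally, our lower bounds deteriorate as $M_{\min}\to0$, so the question in [HSRW16] about nearly deterministic comparisons is not settled here.
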